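# Influence Predicts Retraining Until the Width Reaches the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions and the target-response Jacobian $J$ are derivatives of a single local minimum. We determine when they also predict retraining, meaning minimisation of the new objective over all weights, for non-convex networks with weight decay in the feature-learning (mean-field) scaling. Let $W$ be the width and $N$ the number of training points. Under non-degeneracy conditions, both operators predict the effect of deleting or relabelling a point if and only if $W=o(N)$. Beyond this threshold their error has the same order as the effect itself, although the Hessian is exact and well conditioned. The reason is that retraining moves about $W/N$ units from one learned feature to another. We give this reallocation term in closed form, prove that adding it to $J$ predicts retraining when $W\gg N$, and find the limit law when $W/N$ tends to a constant. The theorems allow deep residual networks. For one-hidden-layer tanh networks with noisy labels, we prove that the threshold holds on an open dense set of regression functions, unless the optimum is a single repeated unit.

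## 1 Introduction

This paper determines when derivative-based data attribution predicts what retraining a network does. Geertsema and Geertsema (2026) introduce the target-response Jacobian $J=[\partial\hat y_i/\partial y_j]$ and show that the sample-weight influence of Koh and Liang (2017) equals $J\operatorname{diag}(r)$, with $r$ the residuals. On tabular data their $J$ scores $R^2\ge0.99$ against refits. Those refits are warm-started, so they follow the very local minimum that $J$ differentiates. Attribution is meant to answer a different question: what would the model be if it had been trained on the edited data?

We answer this question for mean-field networks. At a regular optimum the units form *clusters* of identical copies. A warm start moves the clusters but keeps their sizes, whereas retraining also changes the sizes. Accounting for this gives the *retraining Jacobian*

$$
J^+_{ij}=J_{ij}+\tfrac1N\,M(x_i)^\top Q^{-1}M(x_j). \tag{1}
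$$

Here $x_i$ is an evaluation input and $x_j$ a training input. The vector $M$ is the response of the output to the cluster masses, and $Q\succ0$ is the curvature of the objective in those masses. Both are computed from the trained network.

Cluster masses are multiples of $1/W$, and one training point moves their optimal values by order $1/N$. We prove that this gives three regimes (Theorem 3.4).

- If $W\ll N$, retraining coincides with the warm start with probability tending to one. The error of $J$ is then $O(N^{-2})$, on an effect of order $1/N$.
- If $W/N\to\kappa\in(0,\infty)$, a random number of units change cluster. The error is of order $1/N$ and has an explicit limit law.
- If $W\gg N$, retraining is predicted by $J^+$ and not by $J$.

The regularity condition behind these results is generic (Theorem 3.6). The missing term also has three further consequences. It biases $J$ for every algorithm that reaches a stationary point within a fixed tolerance of the optimum (*persistent bias*, Corollary 4.1). It can take the $R^2$ of $J$ from one against warm starts to nearly zero against retraining (*score collapse*, Corollary 4.2). And it leaves a readable trace of a deleted point in a network fine-tuned to convergence (*residual memory*, Corollary 4.3).

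## 2 Related work

Error bounds for influence and its Newton-step variants concern convex problems or a single local solution (Giordano et al., 2019; Rad and Maleki, 2020). Rubinstein and Hopkins (2026) replace global strong convexity by local conditions and obtain tight rates for logistic regression. For non-convex losses their conclusion concerns a nearby local minimiser. Zhang and Zhang (2022) treat wide networks in the kernel regime, where features are not learned and the error of influence comes from leverage. The error found here survives as leverage tends to zero.

Basu et al. (2021) document the fragility of influence in networks. Bae et al. (2022) name the *warm-start gap*, measure it against gradient descent from the original initialisation, and relate it to the multiplicity of optima. In our setting a gap arises even though the infinite-width optimum is unique up to symmetry. The closest idea in statistics is that the jumps of a discontinuous estimator add to its degrees of freedom (Tibshirani, 2015; Mikkelsen and Hansen, 2018). Those results concern expectations. Here the jumps become so frequent that they determine the typical response to one point.

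We use the mean-field description of Mei et al. (2018) and Chizat and Bach (2018). Our regularity condition is modelled on the non-degeneracy conditions of Duval and Peyré (2015) and Chizat (2022). The splitting of the Hessian at duplicated units goes back to Fukumizu and Amari (2000). Rounding an optimal measure to integer counts is familiar from experimental design (Pukelsheim and Rieder, 1992), and making a minimising measure unique by perturbing a potential is an idea of Mañé (1996). We know of no earlier statement of the width threshold, of its critical law, or of (1) as the response to retraining.

## 3 The retraining Jacobian and the width threshold

**Setup.** Inputs lie in a compact set $X\subset\mathbb R^d$ and targets in a compact interval $Y$. A *dataset* is a finite positive measure $D$ on $X\times Y$. Points $z_j=(x_j,y_j)$ give $D=\frac1N\sum_j\delta_{z_j}$. We use the norm

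$$\|\nu\|=\sup\Big\{\int\psi\,d\nu:\ |\psi|\le1,\ \operatorname{Lip}\psi\le1\Big\},$$

which metrises weak convergence of datasets. An *edit* deletes or relabels one point and has norm at most $2/N$. Errors in functions are measured in the supremum norm on $X$.

A network has $L$ blocks, each described by a probability measure $\rho_l$ over the weights of its units:

$$s_0=x,\qquad s_l=\int\varphi_l(s_{l-1};\theta)\,d\rho_l(\theta),\qquad f_\rho(x)=s_L\in\mathbb R .$$

It has *width* $W$ if every $\rho_l$ is an average of $W$ point masses. The maps $\varphi_l$ are smooth and, for $s$ in bounded sets, satisfy

$$|\varphi_l|+|\theta\cdot\nabla_\theta\varphi_l|\le C(1+|\theta|),\qquad |\nabla_s\varphi_l|\le C(1+|\theta|^2). \tag{2}$$

Examples are the hidden unit $a\tanh(w\cdot s+b)$ and the residual unit $s+a\tanh(w\cdot s+b)$. As in these examples, we take $\varphi_l$ even in $\theta$ and identify $\theta$ with $-\theta$. The objective is

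$$\mathcal L(\rho;D)=\int\ell(f_\rho(x),y)\,dD+\sum_l\int R_l\,d\rho_l .$$

The loss is a canonical-link loss $\ell(f,y)=h(f)-yf$, bounded below on $\mathbb R\times Y$, with $h$ smooth and $h''>0$. The penalty $R_l$ is $\frac\lambda2|\theta|^2$, with $\lambda>0$, plus a smooth, even, compactly supported function. *Plain weight decay* means that this function is zero. The *excess* of a network is its objective minus the infimum over all $\rho$.

Write $r(x,y)=y-h'(f_\rho(x))$ for the residual. The *potential* of block $l$ is

$$V_l(\theta)=R_l(\theta)-\int r\;\frac{\partial f_\rho}{\partial s_l}\cdot\varphi_l(s_{l-1};\theta)\,dD .$$

By the chain rule, moving mass from $\theta$ to $\theta'$ changes $\mathcal L$ at rate $V_l(\theta')-V_l(\theta)$. The gradient of $\mathcal L$ in the position of an atom of mass $\pi$ is $\pi\nabla V_l$. A network is therefore *stationary* when each $\rho_l$ is supported on critical points of $V_l$. A minimiser over all $\rho$ is supported on global minimisers of the potentials.

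We use two compactness facts. First, a bound on $\mathcal L$ and on the mass of $D$ bounds the second moments of $\rho$, and hence by (2) it bounds $s_l$, $\partial f/\partial s_l$ and $r$. Then $\theta\cdot\nabla V_l\ge\lambda|\theta|^2-C(1+|\theta|)$, so all critical points lie in a fixed ball. Second, a minimiser over all $\rho$ exists. Indeed, a minimising sequence is tight, its block maps converge locally uniformly along a subsequence by (2), and the penalty is lower semicontinuous.

**Definition 3.1 (Regular data).** A dataset $D^\star$ is *regular* if:

- **(R1)** $\mathcal L(\cdot\,;D^\star)$ has a unique minimiser $\rho^\star$, and it consists of finitely many atoms, called *clusters*.
- **(R2)** Its potentials have only non-degenerate critical points, and their global minimisers are exactly the clusters.
- **(R3)** The Hessian of $\mathcal L$ in the positions and masses of the clusters, with total mass one in each block, is positive definite.

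Fix one reference cluster in each block, and let $u\in\mathbb R^K$ list the masses of the other clusters.

**Definition 3.2 (Retraining Jacobian).** At a stationary width-$W$ network $f$ with invertible Hessian $H$ in all its weights, put

$$J[\nu](x)=\nabla f(x)^\top H^{-1}\int r\,\nabla f\,d\nu .$$

Merge identical units, let $\vartheta$ list the positions of the merged units, and treat the cluster masses $u$ as further parameters. With subscripts denoting blocks of the Hessian of $\mathcal L$ in $(\vartheta,u)$, put

$$M=\nabla_uf-H_{u\vartheta}H_{\vartheta\vartheta}^{-1}\nabla_\vartheta f,\qquad Q=H_{uu}-H_{u\vartheta}H_{\vartheta\vartheta}^{-1}H_{\vartheta u},$$

$$J^+[\nu]=J[\nu]+M^\top Q^{-1}\int rM\,d\nu .$$

The proof below shows that these are well defined at every near-optimal stationary network. If $\nu$ changes the targets by $\Delta\mathbf y$, then $J[\nu]=J\Delta\mathbf y$. If it changes the sample weights by $\Delta\mathbf w$, then $J[\nu]=J\operatorname{diag}(r)\Delta\mathbf w$, which is the prediction of influence. The same two readings of $J^+[\nu]$ give the matrix (1) and $J^+\operatorname{diag}(r)$. The correction costs $K$ Hessian solves in the merged network.

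The *warm-started refit* $f^{\rm warm}$ is obtained by following the stationary point $f$ continuously along the segment from $D$ to the new dataset $D'$.

**Theorem 3.3 (Refit formula).** *Let $D^\star$ be regular. There are a ball $\mathcal U$ of regular datasets around $D^\star$ and constants $\eta_0,W_0>0$ with the following properties. Let $D,D'\in\mathcal U$ and $\nu=D'-D$. Let $f,f'$ be stationary width-$W$ networks for $D,D'$, each with excess at most $\eta\le\eta_0$. Then:*

*(a) The Hessian at $f$ is invertible, and $f^{\rm warm}-f=J[\nu]+O(\|\nu\|^2)$.*

*(b) $f'-f=J^+[\nu]+O(\|\nu\|^2+\sqrt\eta)$.*

*(c) For $W\ge W_0$, every global minimiser of width $W$ has excess $O(W^{-2})$ and a positive definite Hessian with condition number $O(1)$. For such minimisers,*

$$f'-f=J^+[\nu]+O\big(\|\nu\|^2+1/W\big).$$

*The implied constants do not depend on $W$, $D$ or $D'$.*

*Proof.* *Step 1 (solve for the positions).* The potentials of $\rho^\star$ have finitely many critical points. Call those that are not clusters *strays*. Give the strays masses $v$, taken from the reference clusters, and write $\omega=(u,v)$. Place one atom $\theta_a$ near each critical point $a$, with the mass $\pi_a$ specified by $\omega$, allowing negative masses for now. Put $\vartheta=(\theta_a)$ and

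$$E_a(\omega,\vartheta,D)=\nabla V(\theta_a),$$

where $V$ is the potential of the block containing $a$. Then $\partial\mathcal L/\partial\theta_a=\pi_aE_a$.

At $\omega^\star=(u^\star,0)$ and $D^\star$, moving a stray $b$ changes only $E_b$, through the invertible matrix $\nabla^2V(\theta_b)$. The part of $\partial E/\partial\vartheta$ indexed by clusters is invertible by (R3). So $\partial E/\partial\vartheta$ is block triangular and invertible.

The map $E$ is affine in $D$, with an integrand that is smooth in all its variables. It is therefore smooth on the completion of the signed measures under $\|\cdot\|$. The implicit function theorem gives a smooth, locally unique solution $\vartheta(\omega,D)$ of $E=0$. Let $F(\omega,D)$ be the resulting output function and $\Psi(\omega,D)$ the resulting objective. We work on a convex product neighbourhood on which their derivatives up to order three are bounded.

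*Step 2 (optimise the masses).* Because $\partial\mathcal L/\partial\vartheta=0$,

$$\frac{\partial\Psi}{\partial\omega_a}=V(\theta_a)-V(\theta_{\rm ref}),\qquad \partial_D\Psi[\nu]=\int\ell(F,y)\,d\nu . \tag{3}$$

Implicit differentiation gives $\partial_uF=M$ and $\nabla_u^2\Psi=Q$. Differentiating the second formula of (3) in $u$ then gives

$$\partial_D\nabla_u\Psi[\nu]=-\int rM\,d\nu . \tag{4}$$

At $(\omega^\star,D^\star)$, (R2) gives $\nabla_u\Psi=0$ and $\partial\Psi/\partial v_b>0$ for each stray $b$. Also $Q\succ0$, as a Schur complement of the matrix in (R3). Shrink the neighbourhood so that $Q\succeq cI$ and $\partial\Psi/\partial v_b\ge c$ throughout. The equation $\nabla_u\Psi(u,0,D)=0$ has a smooth solution $\bar u(D)$. For $v\ge0$, moving first $v$ and then $u$ shows that

$$\Psi(u,v,D)-\Psi(\bar u,0,D)\ge c\,|v|_1+\tfrac c2|u-\bar u|^2 . \tag{5}$$

By (4), with all quantities evaluated at $(\bar u,0,D)$,

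$$\partial_D\bar u[\nu]=Q^{-1}\int rM\,d\nu . \tag{6}$$

*Step 3 (classify the near-optimal stationary networks).* We claim that, for $\mathcal U$ and $\eta_0$ small, every stationary $\rho$ with $D\in\mathcal U$ and excess at most $\eta_0$ is one of the networks of Step 1, with $v\ge0$.

Suppose not, and take counterexamples $\rho_n$ with $D_n\to D^\star$ and excess tending to zero. Their supports lie in a fixed ball. Also $\mathcal L(\rho_n;D_n)\le\mathcal L(\rho^\star;D_n)+o(1)$, so (R1) gives $\rho_n\to\rho^\star$ weakly. Their potentials then converge in $C^2$ on the ball. By (R2), for large $n$ each potential has exactly one critical point near each critical point of its limit, and no others. Hence $\rho_n$ has at most one atom near each, its masses tend to $\omega^\star$, and these critical points solve $E=0$. Local uniqueness in Step 1 gives a contradiction.

Apply the claim to a minimiser over all $\rho$. By (5), it is unique and has $\omega=(\bar u(D),0)$. Conditions (R2) and (R3) persist by continuity, so $D$ is regular. Also by (5), a stationary network with excess at most $\eta\le\eta_0$ satisfies

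$$|\omega-(\bar u(D),0)|=O(\sqrt\eta). \tag{7}$$

*Step 4 (the Hessian).* In a width-$W$ network, $W$ times the gradient in a unit is $\nabla V$ at that unit. Displacements that sum to zero within each atom leave the potentials unchanged to first order. On them, $WH$ acts by the matrices $\nabla^2V(\theta_a)$. On displacements that are constant within each atom, $WH$ acts by $\partial E/\partial\vartheta$ restricted to the atoms of positive mass. This restriction is invertible, because the full matrix is invertible and block triangular with respect to the atoms of zero mass. So $H$ is invertible. If $v=0$, both parts have eigenvalues in a fixed interval $[c,C]$, by (R2), (R3) and continuity.

It follows that $f^{\rm warm}=F(\omega,D')$, with $\omega$ unchanged. Differentiating the stationarity condition in all the weights gives $\partial_DF[\nu]=J[\nu]$. Taylor's theorem proves (a).

*Step 5 (combine).* Put $\bar F(D)=F(\bar u(D),0,D)$. By (6), $\partial_D\bar F$ is $J^+$ evaluated at $(\bar u,0,D)$. By (7), it differs by $O(\sqrt\eta)$ from $J^+$ evaluated at $f$, and

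$$f'-f=\bar F(D')-\bar F(D)+O(\sqrt\eta).$$

Taylor's theorem proves (b).

For (c), rounding $\bar u(D)$ to the lattice $W^{-1}\mathbb Z^K$ gives a width-$W$ network with excess $O(W^{-2})$. So Step 3 applies to every global minimiser of width $W\ge W_0$. Such a minimiser has $v=0$, since replacing $v\ne0$ by $0$ would lower $\Psi$ and keep the width. Consequently

$$u\text{ minimises }\Psi(\cdot,0,D)\text{ over the lattice points near }u^\star,\qquad |u-\bar u(D)|=O(1/W). \tag{8}$$

Step 4 and (b) give the remaining statements. ∎

Now let $D^\star$ be a probability law, and mark values at $(u^\star,0,D^\star)$ with a star. The threshold needs the optimal masses to fluctuate with the sample:

- **(N)** $K\ge1$, and $\xi=r^\star(x,y)M^\star(x)$ satisfies $|\mathbb E\,e^{it\cdot\xi}|<1$ for all $t\ne0$ when $(x,y)\sim D^\star$.

For $t\in\mathbb R^K$, let $\lfloor t\rceil$ be a nearest point of $\mathbb Z^K$ in the norm defined by $Q^\star$.

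**Theorem 3.4 (Width threshold).** *Let $D^\star$ be regular and satisfy (N), and let $D_N$ consist of $N$ independent draws from it. Let $N,W\to\infty$ with $W/N\to\kappa\in[0,\infty]$. Let $f$ and $f'$ be any global minimisers of width $W$ for $D_N$ and for an edited dataset $D'=D_N+\nu$.*

*(a) If $\kappa=0$, fix $n_0$. With probability tending to one, simultaneously for all sets of at most $n_0$ edits,*

$$f'=f^{\rm warm}\qquad\text{and}\qquad f'-f-J[\nu]=O(N^{-2}).$$

*For (b) and (c), either delete $z_1$ and put $\Delta=-r^\star(z_1)$, or relabel it to a fixed $y'\in Y$ and put $\Delta=y'-y_1$. Put $b=(Q^\star)^{-1}M^\star(x_1)\Delta$.*

*(b) If $0<\kappa<\infty$, then with $\zeta$ uniform on $[0,1]^K$ and independent of $z_1$,*

$$N\big(f'-f-J[\nu]\big)\ \Rightarrow\ \kappa^{-1}M^{\star\top}\big(\lfloor\zeta+\kappa b\rceil-\lfloor\zeta\rceil\big).$$

*(c) If $\kappa=\infty$, then in probability*

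$$N\big(f'-f-J[\nu]\big)\to M^{\star\top}b,\qquad N\big(f'-f-J^+[\nu]\big)\to0 .$$

The map $t\mapsto\lfloor t\rceil-t$ is periodic, so the limit in (b) averages over $\zeta$ to the limit in (c). That limit is non-zero at $x_1$ whenever $b\neq0$. For deletions, (N) gives $b\ne0$ with positive probability. The error of influence is therefore $o_p(1/N)$ exactly when $\kappa=0$.

*Proof.* Every dataset below tends to $D^\star$ in probability. Theorem 3.3 thus applies with probability tending to one, and $M,Q,r$ tend to their starred values. Part (c) follows from Theorem 3.3(c). For the other parts, drop $v=0$ from the notation and let $u,u'$ be the masses of $f,f'$.

*Step 1 (narrow networks).* Fix $n$. Let $D^\circ$ be $D_N$ with its first $n$ points deleted, and let $S_n$ be the sum of their values of $\xi$. Then $S_n$ is independent of $D^\circ$.

Since $(n+n_0)/N=o(1/W)$, (8) places $u$ and $u'$ within $C/W$ of $\bar u(D^\circ)$ for large $N$, with $C$ independent of $n$. That ball contains boundedly many lattice points, and they are determined by $D^\circ$. For distinct such points $u_1,u_2$, put $e=W(u_1-u_2)\in\mathbb Z^K\setminus\{0\}$ and

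$$\Gamma(D)=W\big[\Psi(u_1,D)-\Psi(u_2,D)\big]=\int_0^1e\cdot\nabla_u\Psi\big(u_2+t(u_1-u_2),D\big)\,dt .$$

The vectors $e$ range over a fixed finite set, so the first two derivatives of $\Gamma$ are uniformly bounded. By (4),

$$N\Gamma(D_N)=N\Gamma(D^\circ)-e\cdot S_n+o_p(1).$$

Suppose some set of at most $n_0$ edits has $u'\ne u$. The pair $(u,u')$ then satisfies $\Gamma(D_N)\le0\le\Gamma(D')$, which forces $|N\Gamma(D_N)|\le Cn_0$. Condition on $D^\circ$ and take a union bound over pairs. The upper limit of the probability of this event is at most

$$C\max_e\ \sup_{t\in\mathbb R}\ \Pr\big(|e\cdot S_n-t|\le Cn_0+1\big).$$

By (N), each $e\cdot\xi$ has positive variance, so this tends to zero as $n\to\infty$ by the central limit theorem. When $u'=u$ we have $f'=f^{\rm warm}$, and Theorem 3.3(a) proves (a).

*Step 2 (equidistribution at the threshold).* Let $0<\kappa<\infty$ and $T_N=W\bar u(D_N)$. Now form $D^\circ$ by deleting points $2,\dots,n+1$, and let $S_n$ be the sum of their values of $\xi$. By (6),

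$$T_N=W\bar u(D^\circ)+\kappa(Q^\star)^{-1}S_n+o_p(1).$$

For $m\in\mathbb Z^K\setminus\{0\}$ and any function $|\psi|\le1$, independence gives

$$\limsup_N\big|\mathbb E\,\psi(z_1)e^{2\pi i\,m\cdot T_N}\big|\le\big|\mathbb E\,e^{2\pi i\kappa\,m\cdot(Q^\star)^{-1}\xi}\big|^n .$$

The right side tends to zero with $n$, by (N). Hence $(T_N\bmod\mathbb Z^K,\,z_1)\Rightarrow(\zeta,z_1)$.

*Step 3 (rounding).* By (6), $W\bar u(D')=T_N+\kappa b+o_p(1)$. For either dataset, uniformly over $|\tilde u-\bar u|\le C/W$,

$$W^2\big[\Psi(\tilde u)-\Psi(\bar u)\big]=\tfrac12(W\tilde u-W\bar u)^\top Q^\star(W\tilde u-W\bar u)+o_p(1).$$

Almost surely, $\zeta$ and $\zeta+\kappa b$ each have a unique nearest lattice point. Step 2 and (8) therefore give

$$W(u'-u)\Rightarrow\lfloor\zeta+\kappa b\rceil-\lfloor\zeta\rceil .$$

Finally, Taylor's theorem for $F$ gives $f'-f=J[\nu]+M^\top(u'-u)+O(N^{-2})$. This proves (b). ∎

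**Remark 3.5 (Noisy labels give (N)).** Let $L=1$ and $K\ge1$. Differentiating the first formula of (3) gives

$$Q_{ab}=\int h''(f)\,\big(\varphi(x;\theta_a)-\varphi(x;\theta_{\rm ref})\big)\,M_b\,dD .$$

Since $Q$ is invertible, $t\cdot M^\star$ is non-zero in $L^2(D^\star)$ for every $t\ne0$. So (N) holds whenever $y$ has a density given $x$.

It also holds for units $a\tanh(w\cdot x)$, inputs with a density, and labels $0$ and $1$ that both have positive conditional probability. A failure of (N) would then force $t\cdot M^\star(x)\in2\pi\mathbb Z$ almost surely. This is impossible, because $t\cdot M^\star$ is a non-zero, odd, real-analytic function and so has null level sets.

It remains to show that regularity is the typical case. The objective depends on a data law only through its input law and its regression function $\mu(x)=\mathbb E[y\mid x]$.

**Theorem 3.6 (Regularity is generic).**

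*(a) For every architecture above and every finite training set, there is a change of the penalties, arbitrarily small in any given $C^k$ norm, that makes the training set regular.*

*(b) Take one hidden layer of units $a\tanh(w\cdot x)$ and plain weight decay with any $\lambda>0$. Take any input law whose support $X$ has non-empty interior. The regular regression functions are open and dense, in the supremum norm, among continuous maps from $X$ to the interior of $Y$.*

*Proof.* Appendices A and B. ∎

## 4 Implications for influence

The first consequence does not need exact minimisation, and it imposes no relation between $W$ and $N$.

**Corollary 4.1 (Persistent bias).** *Let $D^\star$ be a regular law with $M^\star(x_0)\ne0$ at some $(x_0,y_0)$ in its support, which is automatic if $L=1$ and $K\ge1$. There are $c,\gamma,\eta_1>0$ such that, with probability tending to one, there is a sequence $D^0=D_N,\dots,D^n$ of $n=\lfloor\gamma N\rfloor$ single relabellings with the following property. For all stationary networks $f^t$ for $D^t$, of any width and with excess at most $\eta\le\eta_1$,*

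$$\Big|\frac1n\sum_{t<n}\big(f^{t+1}-f^t-J[D^{t+1}-D^t]\big)(x_0)\Big|\ge\frac cN,$$

*where $J$ is evaluated at $f^t$. The sign of this average does not depend on the networks. With $J^+$ in place of $J$, the average is $O(N^{-2}+\sqrt\eta/N)$.*

*Proof.* Pick $y'\in Y$ with $y'\ne y_0$, and relabel to $y'$ points from a small neighbourhood of $(x_0,y_0)$. If $\gamma$ is small, there are enough such points and every $D^t$ lies in $\mathcal U$. Put $\nu_t=D^{t+1}-D^t$. By (7) and Step 5 of Theorem 3.3,

$$f^n-f^0=\bar F(D^n)-\bar F(D^0)+O(\sqrt\eta)=\sum_tJ^+[\nu_t]+O(n/N^2+\sqrt\eta).$$

Dividing by $n$ proves the last claim.

If the neighbourhood, $\gamma$ and $\eta_1$ are small, each number $N(J^+-J)[\nu_t](x_0)$ is within a factor of two of

$$M^\star(x_0)^\top(Q^\star)^{-1}M^\star(x_0)\,(y'-y_0)\ne0 .$$

Taking $\sqrt{\eta_1}$ small relative to $\gamma$ proves the other claims. ∎

Because the sign is fixed, averaging over random seeds does not remove the bias.

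The second consequence concerns the size of the error. We use the per-prediction $R^2$ of Geertsema and Geertsema (2026). It is one minus the mean squared error of the predicted shift divided by the variance of the refit shift. Each perturbation moves a uniformly chosen target by $\pm1$, with equal probabilities.

**Corollary 4.2 (Score collapse).** *In the setting of Theorem 3.6(b), take squared error and a large enough interval $Y$. There are regular regression functions $\mu_\alpha$, $0<\alpha<1$, such that the following holds at every $x\in X$ outside one hyperplane. As $N\to\infty$ and $W/N\to\infty$, the $R^2$ of $J$ against warm starts tends to one. Its $R^2$ against retraining tends to a limit that goes to zero with $\alpha$.*

*Proof.* Appendix B. ∎

The third consequence concerns unlearning by fine-tuning on the retained data.

**Corollary 4.3 (Residual memory).** *Under Theorem 3.3(c), let $f$ be a global minimiser for $N$ points, and delete $z_j$. The network $f^{\rm warm}$ is a strict local minimiser for the retained data. Its potentials, which depend only on its weights and the retained data, satisfy*

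$$N\big(V(\theta_a)-V(\theta_{\rm ref})\big)=r(z_j)\,M_a(x_j)+O(N/W+1/N)$$

*for each of the $K$ non-reference clusters $a$. For the retrained network, the left side is $O(N/W)$.*

*Proof.* The first claim is Step 4 of Theorem 3.3. By (3), the left side is $N\partial_{u_a}\Psi(u,0,D')$. By (8), $\nabla_u\Psi=O(1/W)$ at a global minimiser and its own dataset, which gives the last claim. Applying this to $f$, and then (4) with $\nu=-\delta_{z_j}/N$, gives the display. ∎

When $W\gg N$, fine-tuning to exact convergence thus leaves $K$ statistics of the deleted point readable from the weights.

## 5 Limitations

The results use the mean-field scaling and smooth units satisfying (2), which excludes ReLU networks. The input dimension, the depth and $\lambda$ stay fixed as $N$ grows, and the constants depend on $D^\star$. Retraining means global minimisation in Theorem 3.4, and reaching a near-optimal stationary point in Theorem 3.3(b) and Corollary 4.1. Gradient descent that stalls at a larger excess is not covered. For deep networks, (N) is an assumption, and we prove that regularity is generic only for finite training sets with a perturbed penalty. The examples of Corollary 4.2 have a small fraction of active units, and we have not measured the reallocation term on real data.

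## Appendix A: Finite training sets

*Proof of Theorem 3.6(a).* All the changes below keep the penalties within $C^1$ distance one of the original ones. By the first compactness fact, the critical points of the potentials of every minimiser then lie in the interior of a fixed closed ball $B$ centred at zero.

*Step 1 (a finitely supported minimiser).* Take any minimiser. By Carathéodory's theorem, each $\rho_l$ can be replaced by a finitely supported probability measure with the same integrals of $R_l$ and of the finitely many functions $\varphi_l(s_{l-1}(x_j);\cdot)$. This preserves the objective.

*Step 2 (uniqueness and growth in the masses).* Choose countably many smooth even functions $\beta_i$ with values in $[0,1]$, each supported in $2B$ and assigned to a block. Choose them so that, for every block, every $\theta\in B$ and every neighbourhood of $\{\pm\theta\}$, some $\beta_i$ equals one near $\pm\theta$ and vanishes outside that neighbourhood. Add $\sum_ic_i\beta_i$ to the penalties, with the $c_i$ independent and uniform on intervals so short that the sum is smooth and small. Write $\mathcal L_c$ for the new objective.

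The optimal value $\Phi(c)$ is concave. By Alexandrov's theorem, a concave function of finitely many variables is twice differentiable almost everywhere. By Fubini's theorem, we can therefore fix $c$ at which $\Phi$ is twice differentiable in every finite set $I$ of coordinates.

Let $m_0=\nabla_I\Phi(c)$ and $m(\rho)=(\int\beta_i\,d\rho)_{i\in I}$. For small $e\in\mathbb R^I$ and every $\rho$,

$$\mathcal L_c(\rho)+e\cdot m(\rho)\ge\Phi(c+e)\ge\Phi(c)+e\cdot m_0-C|e|^2 .$$

Taking $e$ to be a small fixed multiple of $m_0-m(\rho)$ gives

$$\mathcal L_c(\rho)-\Phi(c)\ge\tau_I\,|m(\rho)-m_0|^2,\qquad\tau_I>0. \tag{9}$$

All minimisers thus have the same integral of every $\beta_i$. Shrinking the $\beta_i$ to the atoms of a finitely supported minimiser from Step 1 shows that it is the only one. This is (R1). Choosing $I$ to isolate its atoms turns (9) into quadratic growth in their masses.

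*Step 3 (growth in the positions).* In each block, add a small, smooth, even, compactly supported function $q\ge0$. Choose it to vanish in $B$ exactly at the atoms, with positive definite Hessian there. The minimiser is unchanged, and its potential becomes $V+q$. The global minimisers of $V+q$ are exactly the atoms, and they are non-degenerate. The term $\int q\,d\rho$ grows quadratically in the positions of the atoms. Together with (9), this gives (R3).

*Step 4 (the other critical points).* These form a compact set away from the atoms. Let $\chi$ be an even cutoff that equals one near this set and is supported in $B$ away from the atoms. Add $\chi(\theta)\,\theta^\top A\theta$, with $A$ a small symmetric matrix. This is at most $q/2$ in absolute value, so the conclusions of Step 3 persist. For small $A$, every critical point other than the atoms lies where $\chi=1$.

For $\theta\ne0$ the map $A\mapsto A\theta$ is onto. By the parametric form of Sard's theorem, almost every $A$ makes the non-zero critical points in that region non-degenerate. If the origin lies in the region, its Hessian is also non-singular for almost every $A$. This gives (R2). ∎

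## Appendix B: One-hidden-layer tanh networks

Let $P$ be the input law. For $r\in C(X)$ put

$$g_r(w)=\int r(x)\tanh(w\cdot x)\,dP,\qquad U_r(w)=\lambda^2|w|^2-g_r(w)^2 .$$

A network with mean residual $r=\mu-h'(f_\rho)$ has potential

$$V_r(a,w)=\frac\lambda2\Big(a-\frac{g_r(w)}\lambda\Big)^2+\frac{U_r(w)}{2\lambda}.$$

The map $w\mapsto(g_r(w)/\lambda,w)$ matches the critical points and minimisers of $U_r$ with those of $V_r$, and it preserves non-degeneracy. Call a function *Morse* if all its critical points are non-degenerate.

**Lemma B.1 (Approximation).** *On a closed ball $B$ centred at zero, every smooth odd function is a $C^2$ limit of functions $g_\sigma$ with $\sigma\in C(X)$. Values and gradients can be matched exactly at finitely many given points.*

*Proof.* Let a continuous functional $\Lambda$ on $C^2(B)$ vanish on every $g_\sigma$. The function $x\mapsto\Lambda\big(w\mapsto\tanh(w\cdot x)\big)$ is real-analytic on $\mathbb R^d$ and vanishes on $X$, so it vanishes everywhere. All odd Taylor coefficients of $\tanh$ are non-zero, so expanding at $x=0$ shows that $\Lambda$ annihilates every odd polynomial. It therefore annihilates every smooth odd function, and the Hahn–Banach theorem gives the approximation.

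The values and gradients of the $g_\sigma$ at the given points form a finite-dimensional, hence closed, space. A small correction therefore makes the match exact. ∎

**Lemma B.2 (Isolation).** *Let $S=-S$ be a finite non-empty set of global minimisers of $U_r$, containing $0$ if $0$ is one. Arbitrarily close to $r$ there is an $r'$ such that $U_{r'}$ is Morse, its set of global minimisers is $S$, and $g_{r'}=g_r$ on $S$.*

*Proof.* Write $g=g_r$ and $m=\min U_r\le0$. Let $S_0=S\cup\{0\}$ and $\varrho(w)=\operatorname{dist}(w,S_0)$. Choose $B$ so large that, whenever $\|r'-r\|_\infty\le1$, the function $U_{r'}$ is positive and has no critical point outside the interior of $B$.

*Step 1 (the minimisers).* The even polynomial $q(w)=\prod_{p\in S\setminus\{0\}}|w-p|^2$ satisfies $q(w)|w|^2\ge c\varrho^2$ on $B$. Apply Lemma B.1 to $-qg$, matching values and gradients on $S_0$. For any $0<\epsilon\le1$, this gives $\sigma$ with $g_\sigma=-qg+e$ and $|e|\le\epsilon\varrho^2$ on $B$. Then $g_{r+t\sigma}=(1-tq)g+te$. For small $t>0$ we have $0\le tq\le1$ on $B$, so

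$$U_{r+t\sigma}\ \ge\ (1-tq)U_r+tq\lambda^2|w|^2-Ct\epsilon\varrho^2\ \ge\ m+t(c\lambda^2-C\epsilon)\varrho^2, \tag{10}$$

where $C$ depends only on $r$ and $B$. Take $\epsilon<c\lambda^2/C$.

On $S$ we have $g_{r+t\sigma}=g$ and $U_{r+t\sigma}=m$. If $0\notin S$, then $m<0=U_{r+t\sigma}(0)$. So the set of global minimisers is $S$, and by (10) they are non-degenerate. The Hessian at the origin is

$$2\big(\lambda^2I-(1-tq(0))^2\,\nabla g(0)\nabla g(0)^\top\big),$$

which is singular for at most one small $t$. Fix another small $t$ and put $r_1=r+t\sigma$.

*Step 2 (the other critical points).* Let $\Sigma$ be the space of $\sigma$ for which $g_\sigma$ and $\nabla g_\sigma$ vanish on $S_0$. These satisfy $|g_\sigma|\le C\|\sigma\|_\infty\varrho^2$. Adding a small $\sigma\in\Sigma$ to $r_1$ therefore preserves the conclusions of Step 1, and it creates no new critical point near $S_0$.

The critical points of $U_{r_1}$ outside $S_0$ form a compact set $Z$. At $w\in Z$ we have $g_{r_1}\nabla g_{r_1}=\lambda^2w\ne0$, so $g_{r_1}(w)\neq0$. The derivative of $\nabla U_{r_1+\sigma}(w)$ in $\sigma$ at zero is

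$$\sigma\mapsto-2\big(g_{r_1}\nabla g_\sigma+g_\sigma\nabla g_{r_1}\big)(w).$$

It maps $\Sigma$ onto $\mathbb R^d$, because Lemma B.1 lets us take $g_\sigma(w)=0$ and prescribe $\nabla g_\sigma(w)$. By compactness, one finite-dimensional subspace of $\Sigma$ gives surjectivity for all $w$ near $Z$ and all small $\sigma$. By the parametric form of Sard's theorem, $U_{r_1+\sigma}$ is Morse for almost every small $\sigma$ in that subspace. ∎

**Lemma B.3 (Verification).** *Let $V_r$ be Morse, and let $\rho$ be a finitely supported probability measure whose atoms are exactly the global minimisers of $V_r$. Then $\mu=r+h'(f_\rho)$ is regular, with optimum $\rho$.*

*Proof.* For any $\tilde\rho$, with $f=f_\rho$ and $\tilde f=f_{\tilde\rho}$,

$$\mathcal L(\tilde\rho)-\mathcal L(\rho)=\int(V_r-\min V_r)\,d\tilde\rho+\int\big[h(\tilde f)-h(f)-h'(f)(\tilde f-f)\big]dP .$$

Both terms are non-negative. So $\rho$ is optimal, and any other minimiser is supported on the same atoms and has the same output.

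A non-zero atom has $w\ne0$, and it has $a\ne0$ because $U_r(w)\le0$. By Lemma B.1, the functions $\tanh(w\cdot x)$ of the non-zero atoms are linearly independent in $L^2(P)$. The output therefore determines the masses, which gives (R1). Condition (R2) holds by assumption.

By the display, the Hessian form in positions and masses is

$$\sum_a\pi_a\,d\theta_a^\top\nabla^2V_r(\theta_a)\,d\theta_a+\int h''(f)(df)^2\,dP .$$

If it vanishes, every $d\theta_a$ is zero. The same linear independence then makes every $d\pi_a$ zero. This is (R3). ∎

*Proof of Theorem 3.6(b).* Openness follows from Theorem 3.3, applied to the law of $(x,\mu(x))$.

For density, take any $\mu$, a minimiser $\rho$ for it, and $r=\mu-h'(f_\rho)$. Then $\rho$ is supported on the compact set of global minimisers of $V_r$. Choose a finitely supported $\rho'$ on that set with $f_{\rho'}$ uniformly close to $f_\rho$. Give the origin positive mass if it belongs to the set.

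Let $S$ consist of the $w$-coordinates of the atoms of $\rho'$ and their negatives, and take $r'$ from Lemma B.2. The global minimisers of $V_{r'}$ are exactly the atoms of $\rho'$. By Lemma B.3, $r'+h'(f_{\rho'})$ is regular, and it is as close to $\mu$ as we please. ∎

*Proof of Corollary 4.2.* By Lemma B.1, choose $\sigma$ with $\nabla g_\sigma(0)=0$ and $g_\sigma\not\equiv0$. The ratio $|g_\sigma(w)|/|w|$ tends to zero at the origin and at infinity. Rescale $\sigma$ so that its maximum is $\lambda$, attained at some $w_1\ne0$. Then $0$ and $\pm w_1$ minimise $U_\sigma$.

Lemma B.2 gives an $r$ for which $V_r$ is Morse, with global minimisers $0$ and $\theta_1=(a_1,w_1)$, where $a_1\ne0$. Put $\phi(x)=a_1\tanh(w_1\cdot x)$ and $\mu_\alpha=r+\alpha\phi$. By Lemma B.3, $\mu_\alpha$ is regular, with optimum $(1-\alpha)\delta_0+\alpha\delta_{\theta_1}$. Its potential $V_r$ does not depend on $\alpha$.

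The gradient of a unit vanishes at the origin, so the position of that cluster decouples. For the other position and the mass $u=\alpha$,

$$\nabla_\vartheta f=\alpha\nabla_\theta\varphi(\cdot\,;\theta_1),\qquad \nabla_uf=\phi,$$

$$H_{\vartheta\vartheta}=\alpha\nabla^2V_r(\theta_1)+O(\alpha^2),\qquad H_{\vartheta u}=O(\alpha),\qquad H_{uu}=\int\phi^2dP .$$

Hence $M=\phi+O(\alpha)$ and $Q=\int\phi^2dP+O(\alpha)$. The limiting kernels of $NJ$ and $NJ^+$ are therefore

$$k(x,x')=\nabla_\vartheta f(x)^\top H_{\vartheta\vartheta}^{-1}\nabla_\vartheta f(x')=O(\alpha),\qquad k^+(x,x')=\frac{\phi(x)\phi(x')}{\int\phi^2dP}+O(\alpha).$$

Let $w_1\cdot x\ne0$. Then $k^+(x,x)\ge k(x,x)>0$, so by continuity neither $k(x,\cdot)$ nor $k^+(x,\cdot)$ vanishes in $L^2(P)$. By Theorem 3.3(a), the score against warm starts tends to one. By Theorem 3.3(c), whose error is uniform over perturbations, the score against retraining tends in probability to

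$$1-\frac{\int\big(k^+(x,x')-k(x,x')\big)^2\,dP(x')}{\int k^+(x,x')^2\,dP(x')}=O(\alpha).\qquad∎$$
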